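\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Exp}{Exp}

\title{Quantitative Helly Theorems in Bounded Regions of Hadamard Manifolds with Application to Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend the volume version of Helly's theorem, due to B\'ar\'any, Katchalski and Pach, to families of closed geodesically convex subsets of a fixed ball in an $n$-dimensional Hadamard manifold. If the metric is real-analytic and any $2n$ members of the family have an intersection of volume at least $v$, then the whole intersection has volume at least $cv$, where $c>0$ depends only on the manifold and the ball. The number $2n$ cannot be lowered on any Hadamard manifold. For metrics that are only smooth, we prove the bound $c_\varepsilon v^{1+\varepsilon}$ with $2n$ sets, and the linear bound with $n(n+1)$ sets. The constant in the latter depends only on the dimension, the radius and a lower curvature bound. The proofs rest on a version of John's ellipsoid theorem that is uniform over all convex bodies in the ball, however thin. We apply the results to approximate solutions of equilibrium problems.
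\end{abstract}
{\bf Keywords}: Quantitative Helly theorem; John's theorem; Geodesic convexity; Equilibrium problem; Hadamard manifold\\
{\bf Subclass}: 52A35; 52A55; 53C20; 47N10

\section{Introduction}
This paper deals with a quantitative form of Helly's theorem in Hadamard manifolds. The classical theorem says that a finite family of convex sets in $\R^n$ has a common point whenever any $n+1$ of its members do. It says nothing about the size of the intersection. That question was settled by B\'ar\'any, Katchalski and Pach \cite{BKP82,BKP84}: if any $2n$ members have an intersection of volume at least $v$, then the whole intersection has volume at least $c(n)v$. Their theorem started a large literature. The constant was improved by Nasz\'odi \cite{Naszodi} and Brazitikos \cite{Brazitikos}. Versions with containment in a homothetic copy were proved in \cite{IvanovNaszodi,AAK}, and versions with an arbitrarily small loss in \cite{DLRS}. See also the survey \cite{BaranyKalai} and the recent colorful version \cite{GIvanov}. All of these results concern linear spaces.

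In the Riemannian context, Helly's theorem was established by Ledyaev, Treiman and Zhu \cite{LTZ}; see also \cite{SIvanov} for geodesic spaces. Bento, Cruz Neto and Melo \cite{BCM}, whose paper is our starting point, proved it in Hadamard manifolds without assuming that convex hulls of finite sets are compact. From it they derived a KKM lemma and the existence of solutions of equilibrium problems. They also stressed how much of combinatorial convexity is missing in this setting. Rusciano \cite{Rusciano} obtained a centerpoint theorem. Each of these results produces one point. In a ball of the hyperbolic space, the Klein model reduces the volume problem to the linear one, but we know of no earlier result of this kind in variable curvature.

Our main result, Theorem~\ref{main}, concerns closed convex subsets of a ball whose intersection $K$ has interior points. It selects a few of the sets so that a geodesic homothety of controlled ratio maps their intersection into $K$. When the metric is real-analytic, $2n$ sets suffice, with a ratio that does not depend on the family. This gives the theorem of B\'ar\'any, Katchalski and Pach, with its optimal number of sets, in every ball of such a manifold (Corollary~\ref{volume}). The analytic case includes all homogeneous Hadamard manifolds, such as the positive definite matrices and the complex hyperbolic spaces. For an arbitrary smooth metric, $n(n+1)$ sets suffice with ratio $c(n)/(1+\sqrt\kappa R)$, where $R$ is the radius and $-\kappa$ is a lower curvature bound. For such metrics $2n$ sets also suffice, if the volume bound $cv$ is weakened to $c_\varepsilon v^{1+\varepsilon}$. We do not know whether this $\varepsilon$ can be removed. The restriction to a bounded region cannot be dropped, even in the hyperbolic plane (Remark~\ref{sharp}).

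Two further results hold for all smooth metrics, with constants depending only on $n$ and $\kappa R^2$:
\begin{itemize}
\item[a)] a John-type theorem: in normal coordinates at a suitable point, every convex body in the ball lies between two homothetic ellipsoids of bounded ratio; see Theorem~\ref{john};
\item[b)] the volume of $K$ is determined up to a factor $1+\varepsilon$ by $O(\varepsilon^{-(n-1)})$ of the sets; see Theorem~\ref{almost}.
\end{itemize}

Section~\ref{sec2} fixes the notation and develops the convex analysis that we need, including the John-type theorem. Section~\ref{sec3} contains the quantitative Helly theorems and the examples that limit them. Section~\ref{sec4} gives the application to equilibrium problems.

\section{Preliminaries}\label{sec2}
We first collect standard facts, for which we refer to \cite{BH,Sakai}. We then prove the tools used in the rest of the paper.

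\subsection{Notation and terminology}
Throughout, $M$ is a $C^\infty$ Hadamard manifold of dimension $n\geq2$, with distance $d$ and volume $\vol$. We write $\bar B(x,r)$ for closed balls and
\[
\gamma_{x,y}(t)=\exp_x(t\exp_x^{-1}y).
\]
The word \emph{convex} means geodesically convex, while $\conv$ denotes the usual convex hull in a vector space. A \emph{convex body} is a compact convex set with nonempty interior. The \emph{homothety} of center $p$ and ratio $t\in(0,1]$ is $h_{p,t}(x)=\gamma_{p,x}(t)$. For a family $\{K_i\}_{i\in I}$ and $S\subset I$, we put $K_S=\bigcap_{i\in S}K_i$ and $K=K_I$.

We fix a closed ball $\BB\subset M$ of radius $R>0$. We also fix $\kappa>0$ such that the sectional curvature is at least $-\kappa$ on the concentric closed ball of radius $2R$.

Given $p\in M$ and an orthonormal basis $e_1,\dots,e_n$ of $T_pM$, the map $\exp_p$ identifies $M$ with $\R^n$. In these \emph{normal coordinates} we have $d(p,x)=|x|$, $d(x,y)\geq|x-y|$ and $h_{p,t}(x)=tx$. In particular, a convex set containing $p$ is star-shaped about the origin. We denote by
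\[
X(x,y)=\gamma_{x,y}'(0)\in\R^n
\]
the coordinate expression of $\exp_x^{-1}y$. If $p\in\BB$, the Riemannian density on $\BB$ lies between $1$ and
\[
J=\left(\frac{\sinh(2\sqrt\kappa R)}{2\sqrt\kappa R}\right)^{n-1}.
\]
Hence, for measurable $A\subset\BB$,
\begin{equation}\label{jac}
\Leb(A)\leq\vol(A)\leq J\Leb(A),\qquad \vol(h_{p,t}(A))\geq J^{-1}t^n\vol(A).
\end{equation}

Let $D$ be a nonempty closed convex set. A covector $\xi$ at $q\in D$ is \emph{normal} to $D$ if $\xi(\exp_q^{-1}y)\leq0$ for all $y\in D$. In coordinates this reads $\xi\cdot X(q,y)\leq0$. The function $d(\cdot,D)$ is convex, and the nearest point projection $\pi_D$ is nonexpansive. The covector dual to $\exp^{-1}_{\pi_D(x)}x$ is normal to $D$ at $\pi_D(x)$. Finally, $d^2(\cdot,D)$ is of class $C^1$, with gradient $-2\exp_x^{-1}\pi_D(x)$.

\subsection{Convex analysis elements}
The first lemma compares geodesics with straight lines. What matters is that each error is proportional to one particular length, which may be much smaller than the radius of the ball.

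\begin{lemma}\label{affine}
For every $\eta>0$ there is $\rho(\eta)>0$ with the following property. Suppose that the curvature is at least $-\kappa'$ on $\bar B(p,s)$, where $0\leq\kappa's^2\leq\rho(\eta)$. Then, in normal coordinates at $p$, all $x,y,y'\in\bar B(p,s)$ satisfy
\begin{align}
|X(x,y)-X(x,y')-(y-y')|&\leq\eta|y-y'|,\label{A1}\\
|\gamma_{x,y}(1/2)-(x+y)/2|&\leq\eta|y|,\label{A2}\\
|X(x,y)-(y-x)|&\leq\eta|x|.\label{A3}
\end{align}
\end{lemma}
\begin{proof}
Put $\rho=\kappa's^2$, which we assume small. The implied constants below are absolute. Let $Y$ be a Jacobi field along a geodesic $[0,1]\to\bar B(p,s)$. Then $|Y''|\leq4\rho|Y|$ and $|Y|$ is convex. So, in a parallel frame,
\begin{equation}\label{jacobi}
|Y(t)-(1-t)Y(0)-tY(1)|+|Y'(t)-Y(1)+Y(0)|=O(\rho)\,(|Y(0)|+|Y(1)|).
\end{equation}
Let $P_x:T_pM\to T_xM$ be the radial parallel transport. Estimate \eqref{jacobi}, used in the ball of radius $|x|$, gives
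\begin{equation}\label{dexp}
(d\exp_p)_x^{-1}P_x=\mathrm{Id}+O(\kappa'|x|^2).
\end{equation}
A geodesic triangle in the ball with vertex $p$ bounds a geodesic cone of area $O(s^2)$. The curvature tensor is $O(\kappa')$, so the holonomy of the triangle is $\mathrm{Id}+O(\rho)$. Together with \eqref{dexp}, this shows that parallel transport along any geodesic of the ball has matrix $\mathrm{Id}+O(\rho)$ in our coordinates.

Now apply \eqref{jacobi} to Jacobi fields along $\gamma_{x,y}$ with $Y(0)=0$. We obtain
\[
\partial_yX(x,y)=\mathrm{Id}+O(\rho),\qquad \partial_y\gamma_{x,y}(1/2)=\tfrac12\mathrm{Id}+O(\rho).
\]
Since $\gamma_{x,0}(1/2)=x/2$, integration along straight segments gives \eqref{A1} and \eqref{A2}.

For \eqref{A3}, let $Z(t)=P_{tx}^{-1}\exp_{tx}^{-1}y$, so that $Z(0)=y$. Applying \eqref{jacobi} along $\gamma_{tx,y}$ with $Y(0)=P_{tx}x$ and $Y(1)=0$, we get $Z'(t)=-x+O(\rho|x|)$. Thus $Z(1)=y-x+O(\rho|x|)$. By \eqref{dexp}, $X(x,y)=Z(1)+O(\kappa'|x|^2s)$, and $\kappa'|x|^2s\leq\rho|x|$.
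\end{proof}

The next lemma is the Fritz John multiplier rule, with its usual proof by penalization. It lets us use Carath\'eodory's theorem in a cotangent space, where it is available.

\begin{lemma}\label{multiplier}
Let $D_1,\dots,D_N$ be closed convex sets whose intersection $D$ has an interior point. Let $f,g_1,\dots,g_s$ be smooth functions, $0\leq s<n$. Suppose that $q$ maximizes $f$ on $D\cap\{g_1=\dots=g_s=0\}$ and that the $dg_l(q)$ are linearly independent. Then there are numbers $\lambda\geq0$ and $\beta_1,\dots,\beta_s$, not all zero, and covectors $\xi_j$ normal to $D_j$ at $q$, such that
\begin{equation}\label{FJ}
\lambda\,df(q)+\sum_{l=1}^s\beta_l\,dg_l(q)=\sum_{j=1}^N\xi_j.
\end{equation}
If $\lambda>0$, there is also a relation \eqref{FJ} with $\lambda=1$ in which at most $n-s$ of the $\xi_j$ are nonzero.
\end{lemma}
\begin{proof}
For $\nu\in\mathbb N$, let $x_\nu$ maximize
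\[
f-d^2(\cdot,q)-\nu\Big(\sum_lg_l^2+\sum_jd^2(\cdot,D_j)\Big)
\]
on $\bar B(q,1)$. The maximum is at least $f(q)$. So every cluster point $\bar x$ of $\{x_\nu\}$ is feasible and satisfies $f(\bar x)-d^2(\bar x,q)\geq f(q)$. Hence $x_\nu\to q$, and for large $\nu$ we have, at $x_\nu$,
\[
d\big(f-d^2(\cdot,q)\big)+\sum_l\beta_l^\nu\,dg_l=\sum_j\xi_j^\nu .
\]
Here $\xi^\nu_j$ is the parallel transport of a covector normal to $D_j$ at $\pi_{D_j}(x_\nu)$, and these points tend to $q$. Divide by $1+\sum_l|\beta_l^\nu|+\sum_j|\xi_j^\nu|$ and pass to a subsequence. In the limit we get \eqref{FJ}, with $\lambda,\beta_l,\xi_j$ not all zero.

If $z\in\inte D$, each nonzero $\xi_j$ is strictly negative on $\exp_q^{-1}z$. Therefore $\lambda,\beta_1,\dots,\beta_s$ cannot all vanish. The last assertion is Carath\'eodory's theorem for cones, applied in the quotient of $T_q^*M$ by the span of the $dg_l(q)$.
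\end{proof}

\subsubsection{John's theorem}
We use the constants
\[
\sigma=n^{-2},\qquad c_n=\tfrac12(\sigma/8)^n,\qquad \Lambda_n=2(1+2/\sigma)^{n-1}.
\]
We start by choosing a center. As with the centerpoint in \cite{Rusciano}, it comes from Brouwer's theorem.

\begin{lemma}\label{center}
For every convex body $K$ there are $p\in K$, normal coordinates at $p$ and a box
\[
E=\prod_{k=1}^n[-a_k,a_k],\qquad a_1\geq\dots\geq a_n>0,
\]
such that $K\subset\inte E$ and $\pm\sigma a_ke_k\in\conv K$ for every $k$.
\end{lemma}
\begin{proof}
For $x\in M$, let $V(x)\in T_xM$ be the centroid of $L_x=\conv(\exp_x^{-1}K)$. The sets $L_x$ have interior points and vary continuously, so $V$ is a continuous vector field. If $f$ is a convex $C^1$ function, then $df_x(\exp_x^{-1}y)\leq f(y)-f(x)$. Hence $df_x(V(x))<0$ whenever $f(x)>\max_Kf$. Taking for $f$ the squared distance to a point, we see that $V$ points inward on a large sphere. So $V$ has a zero $p$. Taking $f=d^2(\cdot,K)$, we see that $p\in K$.

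Since $L=L_p$ has its centroid at the origin, $-L\subset nL$. John's theorem \cite{John}, applied to $L\cap(-L)$, gives an ellipsoid $\mathcal E$ centered at the origin with $\mathcal E\subset L\subset n^{3/2}\mathcal E$. Take the coordinates along its axes, and let $a_k$ be the semiaxes of $n^2\mathcal E$.
\end{proof}

This lemma says only that the linear hull $\conv K$ is comparable with $E$. We now show the same for $K$ itself, and for the intersection of a few of the sets that define it. We treat one scale $a_k$ at a time. A related description of thin spaces by successive widths appears in \cite{Perelman}.

\begin{proposition}\label{local}
There is $\rho_n>0$, depending only on $n$, with the following property. Let $\{K_i\}_{i\in I}$ be closed convex subsets of $\bar B(o,r)$ whose intersection $K$ is a convex body. Suppose that the curvature is at least $-\kappa$ on $\bar B(o,3r)$ and that $\kappa r^2\leq\rho_n$. Let $p$ and $E$ be given by Lemma~\ref{center}. Then:
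\begin{itemize}
\item[(a)] $c_nE\subset K\subset E$;
\item[(b)] there is $S\subset I$ with $|S|\leq n(n+1)$ and $K_S\subset\Lambda_nE$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $\eta=\sigma c_n$, so that $\eta\leq\sigma^2/(4n)$ and $\eta n^{3/2}\leq c_n$. With $\rho_n=\rho(\eta)/4$, Lemma~\ref{affine} applies on $\bar B(p,2r)$, which contains $\bar B(o,r)$.

We begin with an estimate used in both items. Let $D_1,\dots,D_N$ be closed convex subsets of $\bar B(o,r)$ whose intersection $D$ satisfies $K\subset D\subset E$. Fix $k$ and a sign, and let $q=q^{k,\pm}$ maximize $\pm x_k$ on
\[
D\cap\{x_1=\dots=x_{k-1}=0\}.
\]
This set contains the origin. Thus $0\leq\pm q_k\leq a_k$ and $|q|\leq\sqrt n\,a_k$.

Suppose that $\xi=\pm\lambda e_k+\sum_{l<k}\beta_le_l$, with $\lambda\geq0$, is normal at $q$ to a closed convex set $W$, where $D\subset W\subset\bar B(o,r)$. By \eqref{A3},
\begin{equation}\label{support}
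\xi\cdot y\leq\lambda|q_k|+\eta\sqrt n\,|\xi|\,a_k
\end{equation}
for all $y\in W$, and hence for all $y\in\conv W$. Testing with $y=\sigma a_le_l$ and $y=-\sigma a_le_l$ gives
\begin{equation}\label{slopes}
\sigma a_l|\beta_l|\leq(\lambda+\eta\sqrt n\,|\xi|)\,a_k,\qquad l<k.
\end{equation}
Since $a_l\geq a_k$, it follows that $|\xi|\leq\sigma^{-1}\sqrt n\,(\lambda+\eta\sqrt n\,|\xi|)$. By the choice of $\eta$,
\begin{equation}\label{size}
|\xi|\leq2\sigma^{-1}\sqrt n\,\lambda,\qquad \eta\sqrt n\,|\xi|\leq\sigma\lambda/2.
\end{equation}

Lemma~\ref{multiplier} provides a nonzero $\xi$ of this form for $W=D$, and \eqref{size} forces $\lambda>0$. By the last part of that lemma, there is such a $\xi$ with $\lambda=1$ for an intersection $W=W^{k,\pm}$ of at most $n-k+1$ of the $D_j$. Taking $y=\pm\sigma a_ke_k$ in \eqref{support} and using \eqref{size}, we get
\begin{equation}\label{far}
\pm q^{k,\pm}_k\geq\sigma a_k/2.
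\end{equation}
From \eqref{support}, \eqref{slopes} and \eqref{size} we also get
\begin{equation}\label{triangular}
\pm\frac{y_k}{a_k}\leq2+\frac2\sigma\sum_{l<k}\frac{|y_l|}{a_l},\qquad y\in W^{k,\pm}.
\end{equation}

Let us prove item (b). Since $K\subset\inte E$, compactness gives finitely many $K_i$ whose intersection lies in $E$. Take them as $D_1,\dots,D_N$. The $2n$ sets $W^{k,\pm}$ involve at most $2\sum_k(n-k+1)=n(n+1)$ of them. On the intersection of these, \eqref{triangular} and induction on $k$ give $|y_k|\leq2(1+2/\sigma)^{k-1}a_k$, as required.

To prove item (a), take $N=1$ and $D_1=K$. For $u\in[0,1]$ put $z^k(\pm u)=u\,q^{k,\pm}\in K$. For $s\in[-1,1]^n$ define
\[
\Phi^0=0,\qquad \Phi^k=\gamma_{(\sigma/4)\Phi^{k-1},\,z^k(s_k)}(1/2),\quad k=1,\dots,n.
\]
These are pseudo-convex combinations in the sense of \cite{ZhouHuang,BCM}. They belong to $K$ and depend continuously on $s$. By \eqref{A2},
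\[
\Phi^k=\frac\sigma8\Phi^{k-1}+\frac12z^k(s_k)+\delta^k,\qquad|\delta^k|\leq\eta\sqrt n\,a_k.
\]
For $l>k$ the $k$-th coordinate of $z^l$ vanishes and $a_l\leq a_k$. Therefore
\[
\Big|\Phi^n_k-\Big(\frac\sigma8\Big)^{n-k}\Big(\frac\sigma8\Phi^{k-1}_k+\frac12z^k_k(s_k)\Big)\Big|\leq\eta n^{3/2}a_k\leq c_na_k .
\]
We have $|\Phi_k^{k-1}|\leq a_k$ because $K\subset E$. So, on the face $s_k=\pm1$, \eqref{far} gives
\[
\pm\Phi^n_k\geq(\sigma/8)^{n-k+1}a_k-c_na_k\geq c_na_k .
\]
By the Poincar\'e--Miranda theorem, the image of $\Phi^n$ contains $c_nE$.
\end{proof}

The following lemma passes from small balls to $\BB$.

\begin{lemma}\label{globalize}
Let $\{K_i\}_{i\in I}$ be closed convex subsets of $\BB$. Take $o\in\inte K$ and $0<r\leq R$, and put $K_i'=K_i\cap\bar B(o,r)$. Suppose that, in normal coordinates at some point $p$, a box $E$ centered at the origin satisfies
\begin{equation}\label{localdata}
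c_nE\subset K'\subset E\quad\text{and}\quad K_S'\subset\Lambda E,
\end{equation}
where $S\subset I$ is nonempty and $\Lambda\geq1$. Then $K_S\subset\frac{4\Lambda R}{c_nr}E$. Consequently,
\[
h_{p,t}(K_S)\subset K\qquad\text{for}\quad 0<t\leq\frac{c_n^2\,r}{4\Lambda R}.
\]
\end{lemma}
\begin{proof}
Since $o\in E$, the point $-c_no$ belongs to $K'\subset\bar B(o,r)$. Thus $(1+c_n)|o|\leq r$, and so $\bar B(p,c_nr/2)\subset\bar B(o,r)$. Every point of $K_S$ is within $2R$ of $p$. Hence $\frac{c_nr}{4R}K_S\subset K'_S\subset\Lambda E$. The last assertion follows from $c_nE\subset K$.
\end{proof}

Put
\[
r_*=\min\{R/3,\sqrt{\rho_n/\kappa}\}.
\]
Proposition~\ref{local} applies to the sets $K_i'$ whenever $r\leq r_*$. Moreover, $R/r_*\leq C(n)(1+\sqrt\kappa R)$.

\begin{theorem}\label{john}
For every convex body $K\subset\BB$ there are $p\in K$ and an ellipsoid $\mathcal E\subset T_pM$, centered at the origin, such that
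\[
\exp_p(\mathcal E)\subset K\subset\exp_p\big(C(1+\sqrt\kappa R)\,\mathcal E\big),
\]
where $C$ depends only on $n$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{local}(a) and Lemma~\ref{globalize} to the family $\{K\}$, with $r=r_*$ and $\Lambda=1$. Let $\mathcal E$ have semiaxes $c_na_k$, so that $\mathcal E\subset c_nE\subset\sqrt n\,\mathcal E$.
\end{proof}

\section{Quantitative Helly theorems}\label{sec3}
In this section we prove the main theorem and deduce its volume form. We then show that more sets make the loss of volume arbitrarily small.

\subsection{The theorem of B\'ar\'any, Katchalski and Pach}
The linear result from \cite{BKP82,BKP84} is the following.

\begin{theorem}\label{BKP}
Consider a finite family of convex sets in $\R^n$. If the intersection of any $2n$ or fewer members has volume at least $v$, then the intersection of all members has volume at least $n^{-2n^2}v$.
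\end{theorem}

\begin{remark}
Two difficulties prevent a direct transfer of Theorem~\ref{BKP} to $M$.
\begin{itemize}
\item[a)] The linear proofs begin by replacing the sets with half-spaces. For a generic metric in dimension at least three there are no totally geodesic hypersurfaces; see \cite{LP}.
\item[b)] Passing to a small ball does not reduce the problem to the linear one. Geodesics in a ball of radius $r$ may deviate from straight segments by an amount of order $r^3$, while the intersection may be far thinner than that. There is no affine group with which to make it round.
\end{itemize}
\end{remark}

Here is our main result.

\begin{theorem}\label{main}
Let $\{K_i\}_{i\in I}$ be a family of closed convex subsets of $\BB$ whose intersection $K$ has nonempty interior. In each of the cases below there are $p\in K$ and $S\subset I$ such that
\[
h_{p,t}(K_S)\subset K.
\]
\begin{itemize}
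\item[(a)] For every $M$, one can take $|S|\leq n(n+1)$ and $t=c/(1+\sqrt\kappa R)$, where $c>0$ depends only on $n$.
\item[(b)] If $M$ and its metric are real-analytic, one can take $|S|\leq2n$ and $t>0$ depending only on $M$ and $\BB$. If $M$ is homogeneous, one can take $|S|\leq 2n$ and $t=c/(1+R)$, where $c>0$ depends only on $M$.
\item[(c)] For every $M$ and every $\varepsilon>0$, one can take $|S|\leq2n$ and $t=c\vol(K)^\varepsilon$, where $c>0$ depends only on $M$, $\BB$ and $\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of item (a)]
Take $o\in\inte K$ and $r=r_*$. Proposition~\ref{local} gives \eqref{localdata} with $\Lambda=\Lambda_n$ and $|S|\leq n(n+1)$. Now apply Lemma~\ref{globalize}.
\end{proof}

\subsection{Reduction to \texorpdfstring{$2n$}{2n} sets}
To prove items (b) and (c), we discard sets one at a time. This requires control of the geodesics outside $K$, with precision $a_k$ in the $k$-th coordinate. Inside $K$ such control follows from convexity, and the regularity of the metric will propagate it.

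In the analytic case we use a uniform Bernstein inequality. Inequalities of this type are well known, see for example \cite{RY}, and we include a short proof. It uses two facts. First, the globally subanalytic sets are closed under Boolean operations and projections, and they include the graphs of analytic functions restricted to compact semialgebraic sets \cite{DM}. Second, a point in the closure of a subanalytic set $Z$ is the value at $0$ of an analytic arc that lies in $Z$ for small positive times (curve selection, \cite{Hironaka}).

\begin{lemma}\label{bernstein}
Let $P$ be a compact semialgebraic set, and let $U_0\subset U$ be compact boxes with nonempty interior in a Euclidean space. If $f(w,u)$ is real-analytic near $P\times U$, then there is $C$ such that
\[
\max_{u\in U}|\nabla_uf(w,u)|\leq C\max_{u\in U_0}|f(w,u)|,\qquad w\in P.
\]
\end{lemma}
\begin{proof}
Denote the left and right maxima by $F_1(w)$ and $F_0(w)$. If the claim fails, the subanalytic set
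\[
Z=\{(w,s)\in P\times(0,1]:F_0(w)<sF_1(w)\}
\]
has a point $(w_0,0)$ in its closure. Take an analytic arc $(w(\tau),s(\tau))$ that starts there and lies in $Z$ for small $\tau>0$. The function $f(w(\tau),u)$ is analytic on a connected neighborhood of $\{0\}\times U$. It is not identically zero, because $F_1>0$ on $Z$. So it equals $\tau^\nu g(\tau,u)$, with $g$ analytic and $g(0,\cdot)\not\equiv0$. By analyticity, $g(0,\cdot)$ does not vanish identically on $U_0$. Thus $F_0(w(\tau))\geq c\tau^\nu$ and $F_1(w(\tau))\leq C\tau^\nu$ for small $\tau>0$, with $c>0$. This contradicts $s(\tau)\to0$.
\end{proof}

We treat two cases together. In the \emph{analytic case} the metric is real-analytic. In the \emph{smooth case} we fix an integer $m>n$. In this subsection, constants may depend on $M$, $\BB$ and $m$.

Consider normal coordinates at $p$ and a box $E$ with half-sides $a_1\geq\dots\geq a_n>0$. We call $E$ \emph{admissible} if $a_1\leq1$ and $c_nE\subset K\subset E$ for some convex body $K\subset\BB$. In the smooth case we also require $a_1^m\leq a_n$.

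\begin{lemma}\label{growth}
For every $\Lambda\geq1$ there is $G(\Lambda)\geq\Lambda$ such that every admissible box satisfies
\[
X(x,y)\in G(\Lambda)E,\qquad x,y\in\Lambda E.
\]
\end{lemma}
\begin{proof}
Let $A=\mathrm{diag}(a_1,\dots,a_n)$, and let $f_k(u,u',t)$ be the $k$-th coordinate of $\gamma_{Au,Au'}(t)$. Put
\[
U_0=[-c_n,c_n]^{2n}\times[0,1],\qquad U=[-\Lambda,\Lambda]^{2n}\times[0,1].
\]
A geodesic with endpoints in $c_nE$ stays in $K\subset E$. Hence $|f_k|\leq a_k$ on $U_0$. We must show that $X_k(Au,Au')=\partial_tf_k(u,u',0)$ is $O(a_k)$ for $u,u'\in[-\Lambda,\Lambda]^n$.

In the analytic case, $\exp$ and $(x,y)\mapsto\exp_x^{-1}y$ are analytic. Identify $\BB$ with a Euclidean ball by normal coordinates at its center, and describe orthonormal bases by means of an analytic orthonormal frame field. Then $f_k$ is analytic in $(u,u',t)$ jointly with the parameters $p$, the basis and $(a_1,\dots,a_n)$. These range in the compact semialgebraic set $\BB\times O(n)\times[0,1]^n$. Lemma~\ref{bernstein} gives the claim.

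In the smooth case, let $\Exp(x,v)$ be the coordinate expression of $\exp_xv$. Let $\widetilde{\Exp}$ and $\widetilde X$ be the Taylor polynomials of degree $m$ of $\Exp$ and $X$ at the origin, and put
\[
\Gamma(x,y,t)=\widetilde{\Exp}\big(x,t\widetilde X(x,y)\big).
\]
Since $\partial_v\Exp(x,0)=\mathrm{Id}$, we have $\partial_t\Gamma(x,y,0)=\widetilde X(x,y)$. Since $X(0,0)=0$, Taylor's theorem gives
\[
|\gamma_{x,y}(t)-\Gamma(x,y,t)|+|X(x,y)-\widetilde X(x,y)|\leq C(\Lambda)a_1^m\leq C(\Lambda)a_k
\]
for $x,y\in\Lambda E$ and $t\in[0,1]$, uniformly in $p\in\BB$ and in the basis. So $\Gamma_k(Au,Au',t)$ is a polynomial of bounded degree that is $O(a_k)$ on $U_0$. All norms on a finite-dimensional space are equivalent, so its $t$-derivative is $O(a_k)$ on $U$. The claim follows.
\end{proof}

The next lemma is the main step. We stretch the short sides of $E$ much more than the long ones. Measured in the stretched box, each field $X(\cdot,y)$ is almost constant on $\Lambda E$. The count that follows, with $n$ sets for each of two opposite directions, is familiar from Helly-type theorems for the diameter; compare \cite{Soberon}.

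\begin{lemma}\label{drop}
For every $\Lambda\geq1$ there are $T(\Lambda)\geq\Lambda$ and $\alpha(\Lambda)\in(0,1]$ with the following property. Let $E$ be admissible, with $a_1\leq\alpha(\Lambda)$. Let $D_1,\dots,D_N$ be closed convex sets, $N>2n$, whose intersection $D$ satisfies $c_nE\subset D\subset\Lambda E$. Then there is $i$ such that
\[
\bigcap_{j\neq i}D_j\subset T(\Lambda)E.
\]
\end{lemma}
\begin{proof}
Put $\omega=1/(4n^2)$ and define
\[
T_0=\Lambda,\qquad T_k=\frac2\omega\,G(T_{k-1}),\qquad b_k=T_ka_k,\qquad Q=\prod_{k=1}^n[-b_k,b_k].
\]
Let $T=T(\Lambda)=T_n$, so that $\Lambda E\subset Q\subset TE$. Choose $\alpha(\Lambda)$ so small that Lemma~\ref{affine} holds with $\eta=\omega/(2\sqrt n\,T)$ on $\bar B(p,\sqrt n\,T\alpha(\Lambda))$ for every $p\in\BB$. We claim that
\begin{equation}\label{flat}
X(x,y)-y\in\omega Q,\qquad x\in\Lambda E,\quad y\in Q.
\end{equation}
Indeed, fix $k$ and let $y'=(y_1,\dots,y_{k-1},0,\dots,0)$. Both $x$ and $y'$ lie in $T_{k-1}E$, so Lemma~\ref{growth} gives
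\[
|X_k(x,y')|\leq G(T_{k-1})a_k=\omega b_k/2.
\]
Since the $a_l$ are nonincreasing, $|y-y'|\leq\sqrt n\,Ta_k$. So \eqref{A1} gives
\[
|X_k(x,y)-X_k(x,y')-y_k|\leq\eta\sqrt n\,Ta_k\leq\omega b_k/2.
\]
Adding the last two estimates proves \eqref{flat}.

Suppose, for contradiction, that none of the sets $\bigcap_{j\neq i}D_j$, $1\leq i\leq2n+1$, is contained in $Q$. Each is star-shaped about the origin, so it contains a point $y^i\in\partial Q$. For $\theta\in[-1,1]^n$ let
\[
\ell(x)=\sum_{k=1}^n\theta_kx_k/b_k.
\]
For each $i$, one of the ratios $y^i_k/b_k$ equals $\pm1$. So, if $\theta$ is uniformly distributed, the event $|\ell(y^i)|\leq n\omega$ has probability at most $n\omega$. Since $(2n+1)n\omega<1$, we can fix $\theta$ with $|\ell(y^i)|>n\omega$ for all $i$. Replacing $\theta$ with $-\theta$ if necessary, we have $\ell(y^i)>n\omega$ for at least $n+1$ indices. For these indices, \eqref{flat} gives
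\begin{equation}\label{increase}
\ell(X(x,y^i))>0,\qquad x\in D.
\end{equation}

Let $q$ maximize $\ell$ on the compact set $D$. By Lemma~\ref{multiplier} with $s=0$, the covector $\ell$ is normal at $q$ to $\bigcap_{j\in S}D_j$ for some $S$ with $|S|\leq n$. One of our $n+1$ indices, say $i$, is not in $S$. Then $y^i\in\bigcap_{j\in S}D_j$, and so $\ell(X(q,y^i))\leq0$. This contradicts \eqref{increase}.
\end{proof}

\begin{proof}[Proof of items (b) and (c) of Theorem~\ref{main}]
Define $\Lambda^{(0)}=\Lambda_n$ and $\Lambda^{(j+1)}=T(\Lambda^{(j)})$, and put
\[
\Lambda=\Lambda^{(n^2)},\qquad\alpha=\min_{0\leq j\leq n^2}\alpha(\Lambda^{(j)}),\qquad r_0=\min\{r_*,c_n\alpha\}.
\]
Take $o\in\inte K$ and $0<r\leq r_0$, and apply Proposition~\ref{local} to the sets $K_i'=K_i\cap\bar B(o,r)$. We obtain $c_nE\subset K'\subset E$, and at most $n(n+1)$ of the $K_i'$ whose intersection lies in $\Lambda^{(0)}E$. Since $K'$ has diameter at most $2r$, we have $a_1\leq r/c_n\leq\alpha$.

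Suppose that $E$ is admissible. Applying Lemma~\ref{drop} at most $n^2$ times, always with the same $p$ and $E$, we reach \eqref{localdata} with $|S|\leq2n$. Lemma~\ref{globalize} then gives
\begin{equation}\label{ratio}
h_{p,t}(K_S)\subset K,\qquad 0<t\leq\frac{c_n^2\,r}{4\Lambda R}.
\end{equation}

In the analytic case $E$ is always admissible, and we take $r=r_0$. A homogeneous Riemannian manifold is real-analytic. For such an $M$, let $r_0$ and $\Lambda$ be the constants of one fixed ball of radius $1$, and take $r=\min\{r_0,R\}$. An isometry moves $o$ to the center of that ball, so \eqref{localdata} holds with this $\Lambda$ and $|S|\leq2n$. Then \eqref{ratio} allows $t=c/(1+R)$. This proves item (b).

In the smooth case, choose $m$ with $1/(m-n)\leq\varepsilon$. We have $h_{o,r/(2R)}(K)\subset K'\subset E$ and $a_1\leq1$, so \eqref{jac} gives
\[
J^{-1}\Big(\frac r{2R}\Big)^n\vol(K)\leq\vol(K')\leq2^nJa_n.
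\]
On the other hand, $a_1^m\leq(r/c_n)^m$. Thus $E$ is admissible as soon as $r^{m-n}\leq c'\vol(K)$, for a constant $c'>0$. Since $\vol(K)\leq\vol(\BB)$ and $\varepsilon(m-n)\geq1$, this condition and $r\leq r_0$ both hold for $r=c''\vol(K)^\varepsilon$ with a small constant $c''>0$. Now \eqref{ratio} proves item (c).
\end{proof}

\subsection{Volume of the intersection}
We now deduce the Riemannian form of Theorem~\ref{BKP}. No assumption on the interior of $K$ is needed here.

\begin{corollary}\label{volume}
Let $\{K_i\}_{i\in I}$ be a nonempty family of closed convex subsets of $\BB$, and let $v>0$. Suppose that $\vol(K_S)\geq v$ whenever $1\leq|S|\leq N$.
\begin{itemize}
\item[(a)] If $N=n(n+1)$, then $\vol(K)\geq cv$, where $c>0$ depends only on $n$ and $\kappa R^2$.
\item[(b)] If $N=2n$ and the metric is real-analytic, then $\vol(K)\geq cv$, where $c>0$ depends only on $M$ and $\BB$.
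\item[(c)] If $N=2n$ and $\varepsilon>0$, then $\vol(K)\geq cv^{1+\varepsilon}$, where $c>0$ depends only on $M$, $\BB$ and $\varepsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
If $K$ has interior points, Theorem~\ref{main} and \eqref{jac} give $\vol(K)\geq J^{-1}t^nv$. This proves (a) and (b). For (c), use Theorem~\ref{main}(c) with the exponent $\varepsilon'$ defined by $1-n\varepsilon'=1/(1+\varepsilon)$.

In general, $K\neq\emptyset$ by Helly's theorem \cite[Theorem 3.2]{BCM}. So, for $\delta>0$, the closed convex sets $\{x\in\BB:d(x,K_i)\leq\delta\}$ have an intersection with interior points, and they satisfy the hypothesis. As $\delta\downarrow0$, this intersection decreases to $K$, and the bounds pass to the limit.
\end{proof}

\begin{remark}\label{sharp}
The following examples show what cannot be improved.
\begin{enumerate}
\item[(i)] The number $2n$ cannot be lowered, for any $M$ and $\BB$. Use normal coordinates at the center of $\BB$, put $s=R/3$, and consider the $2n$ balls $\bar B(\mp se_k,s+\delta)$ with $\delta$ small. We have $d(\mp se_k,x)\geq s\pm x_k$ everywhere, and $d(\mp se_k,x)\leq s\pm x_k+C|x|^2$ near the origin. So the intersection of all the balls lies in $[-\delta,\delta]^n$. The intersection of any $2n-1$ of them contains a box with $n-1$ sides of length $\delta$ and one side of length $c\sqrt\delta$. Thus the hypothesis of Corollary~\ref{volume} holds with $N=2n-1$ and $v=c\delta^{n-1/2}$, while $\vol(K)\leq Cv^{1+1/(2n-1)}$.

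\item[(ii)] The order $1/R$ of the ratio in Theorem~\ref{main}(a) and (b) is optimal in the hyperbolic space. Fix $N$. In the Klein model take the half-spaces $\{x\cdot u\leq b\}$, $|u|=1$, with $b<1$ so close to $1$ that no $N$ of the caps $\{x\cdot u\geq b\}$ cover the unit sphere. Their intersection is a fixed hyperbolic ball, while any $N$ of them contain a common ray from the origin. After intersecting them with the ball of radius $R$ about the origin, every choice of $N$ sets forces $t=O(1/R)$.

\item[(iii)] Without a bounded ambient set there is no volume theorem in the hyperbolic plane. Let $K$ consist of the points within distance $\delta$ of a line that project onto a given segment of length $L=\delta^{-1/2}$. Its area is $2L\sinh\delta$, which tends to $0$ with $\delta$. The set $K$ is the intersection of two half-planes bounded by perpendiculars to the line, and of half-planes bounded by lines at distance $\delta$ from it. The complement of each of the latter projects onto an interval of length $O(\log(1/\delta))$. So, for fixed $N$ and small $\delta$, any $N$ of these half-planes contain all perpendicular lines through some subsegment. Their intersection has infinite area.
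\end{enumerate}
\end{remark}

Our last Helly-type result makes the loss of volume arbitrarily small. Its proof is independent of the preceding ones. As in \cite{RSW} for polytopes, we remove one constraint at a time. To choose it we use chord integrals; see \cite{Santalo}. The exponent is weaker than the exponent $(n-1)/2$ known in $\R^n$ \cite{DLRS}.

\begin{theorem}\label{almost}
There is $C$, depending only on $n$ and $\kappa R^2$, with the following property. Let $\{K_i\}_{i\in I}$ be closed convex subsets of $\BB$ whose intersection $K$ has nonempty interior, and let $0<\varepsilon<1$. Then there is $S\subset I$ with
\[
|S|\leq C\varepsilon^{-(n-1)}\qquad\text{and}\qquad\vol(K_S)\leq(1+\varepsilon)\vol(K).
\]
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the space of complete oriented unit speed geodesics, up to translation of the parameter. The Liouville measure on the unit tangent bundle is invariant under the geodesic flow, so it has the form $d\gamma\,ds$ for a measure $d\gamma$ on $\mathcal G$. By polar coordinates, for measurable $A,A'\subset\BB$,
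\begin{equation}\label{pairs}
\vol(A)\vol(A')=\int_{\mathcal G}\iint_{s<s'}1_A(\gamma(s))\,1_{A'}(\gamma(s'))\,\psi\,(s'-s)^{n-1}\,ds\,ds'\,d\gamma ,
\end{equation}
where the density $\psi=\psi(\gamma,s,s')$ lies in $[1,J]$.

Put $H=2^{n-1}n(n+1)J$. Assume first that $I$ is finite, with $N\geq(2H)^{n+1}$ elements, and write $V=\vol(K)$. We claim that some $i\in I$ satisfies
\begin{equation}\label{onestep}
\vol(K_{I\setminus\{i\}})\leq\big(1+(2H)^{\frac{n+1}{n-1}}N^{-\frac n{n-1}}\big)V.
\end{equation}
For each $i$, intersect $K_{I\setminus\{i\}}$ with a set $\{d(\cdot,K)\leq\delta_i\}$ to obtain a convex body $Y_i\supset K$ with
\[
\vol(Y_i)=(1+u_i)V=\min\{\vol(K_{I\setminus\{i\}}),2V\}.
\]
This is possible because the positive level sets of $d(\cdot,K)$ are $C^1$ hypersurfaces, so the volume is continuous in $\delta_i$.

From now on we integrate only over geodesics that meet $K$. Let $L(\gamma)$ be the length of the chord in $K$, and let $L_i(\gamma)$ be the length of the part of $\gamma$ that lies in $Y_i$ after leaving $K$. The sets $Y_i\setminus K$ are pairwise disjoint, so at most one $L_i(\gamma)$ is positive. Formula \eqref{pairs} with $A=A'=K$ gives $\int L^{n+1}d\gamma\leq n(n+1)V^2$. Hence we can fix $i$ with
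\[
\int_{\{L_i>0\}}L^{n+1}d\gamma\leq n(n+1)V^2/N.
\]
With $A=A'=Y_i\setminus K$, the same formula gives $\int L_i^{n+1}d\gamma\leq n(n+1)u_i^2V^2$. With $A=K$ and $A'=Y_i\setminus K$, it gives
\[
u_iV^2\leq J\int LL_i(L+L_i)^{n-1}d\gamma\leq2^{n-1}J\int(L^nL_i+LL_i^n)\,d\gamma.
\]
By H\"older's inequality,
\[
u_i\leq HN^{-\frac n{n+1}}u_i^{\frac2{n+1}}+HN^{-\frac1{n+1}}u_i^{\frac{2n}{n+1}}.
\]
Since $u_i\leq1$ and $N\geq(2H)^{n+1}$, the last term is at most $u_i/2$. It follows that
\[
u_i\leq(2H)^{\frac{n+1}{n-1}}N^{-\frac n{n-1}}<1.
\]
Thus $\vol(Y_i)=\vol(K_{I\setminus\{i\}})$, and \eqref{onestep} is proved.

For a general family, compactness gives a finite subfamily whose intersection has volume at most $e^{\varepsilon/4}\vol(K)$. Fix an integer $N_0\geq(2H)^{n+1}$, and apply \eqref{onestep} repeatedly until at most $N_0$ sets remain. The volume grows by a factor of at most
\[
\exp\Big((2H)^{\frac{n+1}{n-1}}\sum_{N>N_0}N^{-\frac n{n-1}}\Big)\leq\exp\Big((n-1)(2H)^{\frac{n+1}{n-1}}N_0^{-\frac1{n-1}}\Big).
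\]
This is at most $e^{\varepsilon/4}$ for some such $N_0\leq C\varepsilon^{-(n-1)}$. Since $e^{\varepsilon/2}\leq1+\varepsilon$, the proof is complete.
\end{proof}

\section{Equilibrium problem}\label{sec4}
We now return to the problem that motivated the Helly theorem of \cite{BCM}. Let $\Omega\subset\BB$ be nonempty, closed and convex, and let $F:\Omega\times\Omega\to\R$ vanish on the diagonal. The equilibrium problem asks for $x^*\in\Omega$ with $F(x^*,y)\geq0$ for all $y\in\Omega$. For $\delta\geq0$ put
\[
L_\delta(y)=\{x\in\Omega:F(y,x)\leq\delta\},\qquad\mathcal S_\delta=\bigcap_{y\in\Omega}L_\delta(y).
\]
The points of $\mathcal S_\delta$ are the $\delta$-solutions of the dual, or Minty, problem. If $F$ is pseudomonotone, meaning that $F(x,y)\geq0$ implies $F(y,x)\leq0$, then every equilibrium belongs to $\mathcal S_0$. The existence argument in \cite{BCM} proceeds by finding a common point of sets of the form $L_0(y)$.

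Membership in $\mathcal S_\delta$ involves one inequality for each $y\in\Omega$. Theorem~\ref{main} shows that a bounded number of them determine $\mathcal S_\delta$ up to a fixed homothety, at every accuracy.

\begin{theorem}\label{equilibrium}
Suppose that $F(y,\cdot)$ is quasiconvex and lower semicontinuous for every $y\in\Omega$, and that $\mathcal S_\delta$ has nonempty interior in $M$. Then there are $p\in\mathcal S_\delta$ and $y_1,\dots,y_N\in\Omega$, with $N\leq n(n+1)$, such that every $x\in\Omega$ satisfies
\[
\max_{1\leq i\leq N}F(y_i,x)\leq\delta\quad\Longrightarrow\quad\gamma_{p,x}(t)\in\mathcal S_\delta ,
\]
where $t=c(n)/(1+\sqrt\kappa R)$. If the metric is real-analytic, the same holds with $N\leq2n$ and a ratio $t>0$ that depends only on $M$ and $\BB$. In both cases
\[
\vol(\mathcal S_\delta)\leq\vol\Big(\bigcap_{i=1}^NL_\delta(y_i)\Big)\leq Jt^{-n}\vol(\mathcal S_\delta).
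\]
\end{theorem}
\begin{proof}
The sets $L_\delta(y)$ are closed convex subsets of $\BB$. Apply items (a) and (b) of Theorem~\ref{main}, and then \eqref{jac}.
\end{proof}

\begin{remark}
The assumption on the interior holds for every $\delta>0$ when $\Omega$ is a convex body, $\mathcal S_0\neq\emptyset$ and the functions $F(y,\cdot)$ have a common Lipschitz constant. Indeed, $\mathcal S_\delta$ then contains $h_{x^*,s}(\Omega)$ for $x^*\in\mathcal S_0$ and small $s>0$. As $\delta$ tends to zero, $\mathcal S_\delta$ may shrink at very different rates in different directions. The bound on $N$ and the ratio $t$ in Theorem~\ref{equilibrium} are unaffected, since they depend neither on $F$ nor on $\delta$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AAK} V. H. Almendra-Hern\'andez, G. Ambrus and M. Kendall, Quantitative Helly-type theorems via sparse approximation, \emph{Discrete Comput. Geom.} 70 (2023).

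\bibitem{BaranyKalai} I. B\'ar\'any and G. Kalai, Helly-type problems, \emph{Bull. Amer. Math. Soc.} 59 (2022).

\bibitem{BKP82} I. B\'ar\'any, M. Katchalski and J. Pach, Quantitative Helly-type theorems, \emph{Proc. Amer. Math. Soc.} 86 (1982), 109--114.

\bibitem{BKP84} I. B\'ar\'any, M. Katchalski and J. Pach, Helly's theorem with volumes, \emph{Amer. Math. Monthly} 91 (1984), 362--365.

\bibitem{BCM} G. C. Bento, J. X. Cruz Neto and I. D. L. Melo, Elements of convex geometry in Hadamard manifolds with application to equilibrium problems, arXiv:2107.02223 (2021).

\bibitem{Brazitikos} S. Brazitikos, Brascamp--Lieb inequality and quantitative versions of Helly's theorem, \emph{Mathematika} 63 (2017).

\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{DLRS} J. A. De Loera, R. N. La Haye, D. Rolnick and P. Sober\'on, Quantitative combinatorial geometry for continuous parameters, \emph{Discrete Comput. Geom.} 57 (2017).

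\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{Hironaka} H. Hironaka, Subanalytic sets, in \emph{Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, 1973.

\bibitem{GIvanov} G. Ivanov, A colorful quantitative Helly theorem for volume, arXiv:2609.25671 (2026).

\bibitem{IvanovNaszodi} G. Ivanov and M. Nasz\'odi, A quantitative Helly-type theorem: containment in a homothet, \emph{SIAM J. Discrete Math.} 36 (2022).

\bibitem{SIvanov} S. Ivanov, On Helly's theorem in geodesic spaces, arXiv:1401.6654 (2014).

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, 1948, 187--204.

\bibitem{LTZ} Yu. S. Ledyaev, J. S. Treiman and Q. J. Zhu, Helly's intersection theorem on manifolds of nonpositive curvature, \emph{J. Convex Anal.} 13 (2006).

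\bibitem{LP} A. Lytchak and A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189 (2021).

\bibitem{Naszodi} M. Nasz\'odi, Proof of a conjecture of B\'ar\'any, Katchalski and Pach, \emph{Discrete Comput. Geom.} 55 (2016).

\bibitem{Perelman} G. Perelman, Widths of nonnegatively curved spaces, \emph{Geom. Funct. Anal.} 5 (1995).

\bibitem{RSW} S. Reisner, C. Sch\"utt and E. Werner, Dropping a vertex or a facet from a convex polytope, \emph{Forum Math.} 13 (2001).

\bibitem{RY} N. Roytwarf and Y. Yomdin, Bernstein classes, \emph{Ann. Inst. Fourier} 47 (1997).

\bibitem{Rusciano} A. Rusciano, A Riemannian corollary of Helly's theorem, arXiv:1804.10738 (2018).

\bibitem{Sakai} T. Sakai, \emph{Riemannian Geometry}, American Mathematical Society, 1996.

\bibitem{Santalo} L. A. Santal\'o, \emph{Integral Geometry and Geometric Probability}, Addison-Wesley, 1976.

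\bibitem{Soberon} P. Sober\'on, Helly-type theorems for the diameter, \emph{Bull. Lond. Math. Soc.} 48 (2016).

\bibitem{ZhouHuang} L. Zhou and N. Huang, A revision on geodesic pseudo-convex combination and Knaster--Kuratowski--Mazurkiewicz theorem on Hadamard manifolds, \emph{J. Optim. Theory Appl.} 182 (2019).

\end{thebibliography}

\end{document}
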